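# Consistency of half-sibling regression via a threshold test

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that half-sibling regression recovers a latent signal as the number of predictors grows. By linearity, it is enough to decide whether the confounder exceeds a given level, and comparing the average predictor with a threshold does this. The same argument handles vanishing noise, arbitrary square-integrable systematic errors, and sigmoid predictors.

## 1. Introduction

This note simplifies the theory behind a method of Schölkopf et al. (2015; journal version 2016) for correcting systematic errors. An unobserved signal $Q$ and an unobserved confounder $N$ together produce a measurement $Y$. Further measurements $X$ respond to $N$ but are independent of $Q$:

$$Q\longrightarrow Y\longleftarrow N\longrightarrow X .$$

The method regresses $Y$ on $X$ and keeps the residual. It has since been extended to signals with observed common causes (Shankar et al., 2019) and applied to exoplanet imaging (Gebhard et al., 2022).

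The main theorem, Proposition 5 in the 2015 arXiv version, says that the residual converges in $L^2$ to $Q-E[Q]$ as predictors are added. The original proof, the only one we know of, constructs an estimate of $N$. It starts from Kolmogorov's strong law and carries convergence in probability through a sequence of inverse functions. It then applies the continuous mapping theorem and uses boundedness to return to $L^2$. A second chain of this kind treats a single predictor with vanishing noise.

The proof below constructs no estimate of $N$. It reduces both results to one yes-or-no question, and needs only approximation by step functions and Chebyshev's inequality.

Section 2 proves all the propositions of the original paper, assuming none of them. Section 3 applies the argument to a model outside the original hypotheses, and Section 4 concludes.

## 2. Half-Sibling Regression

Throughout, $f$ is measurable, $Q$ and $f(N)$ are integrable, and

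$$Y=Q+f(N).$$

**Definition 1** (Schölkopf et al., 2015). The reconstruction of $Q$ from predictors $X$ is $\hat Q:=Y-E[Y\mid X]$.

The ingredients of our argument have a long history. The closest work is in item response theory, where Stout (1990) and Junker (1991) recover a latent ability from an average score whose mean is monotone in the ability and whose noise vanishes. Doob (1949) proved consistency of posterior means using martingales, and deriving consistency from tests goes back to Schwartz (1965). Checking the convergence of contractions on a dense set is a standard device. What we add is the observation that this device turns the present theorem into a single threshold test.

### 2.1. Complete Information

If $X$ is independent of $Q$, then $E[Y\mid X]=E[Q]+E[f(N)\mid X]$. Subtracting this from $Y$ gives the identity on which the original analysis also rests:

$$\hat Q-(Q-E[Q])=f(N)-E[f(N)\mid X]. \tag{1}$$

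**Proposition 1.** *If $X$ is independent of $Q$ and $f(N)=\psi(X)$ for a measurable $\psi$, then $\hat Q=Q-E[Q]$.*

**Proof.** Here $E[f(N)\mid X]=\psi(X)=f(N)$, so (1) vanishes. ∎

### 2.2. Incomplete Information

In general, the error is the part of $f(N)$ that $X$ leaves undetermined.

**Proposition 2.** *If $X$ is independent of $Q$, then*

$$E\big[(\hat Q-(Q-E[Q]))^2\big]=E\big[\operatorname{Var}[f(N)\mid X]\big].$$

**Proof.** Square (1), condition on $X$, and take expectations. ∎

From now on $N$ is real-valued, as in the original limit theorems. The error (1) is linear in $f$, so we may think of $f$ as a single step at a level $a$. Predicting $f(N)$ then means deciding whether $N>a$. For this, a noisy monotone function of $N$ is good enough.

**Lemma 3.** *Let $f(N)\in L^2$, and let each of $X^{(1)},X^{(2)},\dots$ be independent of $Q$. Suppose that for every $a<b$ there are monotone functions $G_k:\mathbb R\to\mathbb R$ and real statistics $Z_k$ of $X^{(k)}$ such that*

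$$p_k:=P\Big(|Z_k-G_k(N)|\ge\tfrac12|G_k(b)-G_k(a)|\Big)\to0. \tag{2}$$

*Then $Y-E[Y\mid X^{(k)}]\to Q-E[Q]$ in $L^2$.*

**Proof.** By (1), the $L^2$ error $e_k(f)$ is the distance from $f(N)$ to the space of square-integrable functions of $X^{(k)}$. Thus $e_k$ is a seminorm with $e_k(f)\le\|f(N)\|_2$, and the $f$ with $e_k(f)\to0$ form a closed linear subspace of $L^2(P_N)$. Linear combinations of the steps $\mathbf 1_{(a,\infty)}$ are dense in $L^2(P_N)$,¹ so we may take $f=\mathbf 1_{(a,\infty)}$.

Fix $b>a$. Changing the signs of $G_k$ and $Z_k$ if necessary, let $G_k$ be nondecreasing. Predict $f(N)$ by

$$\mathbf 1\Big\{Z_k>\tfrac12\big(G_k(a)+G_k(b)\big)\Big\}.$$

Outside the event in (2), this prediction is correct whenever $N\le a$ or $N\ge b$. Hence

$$e_k(f)^2\le P(a<N<b)+p_k. \tag{3}$$

Let $k\to\infty$, and then $b\downarrow a$. ∎

¹ This is the usual density of step functions, valid for every law $P_N$ on $\mathbb R$. For the bounded continuous $f$ of the original statements it is immediate: the step functions $n\mapsto f(\lceil mn\rceil/m)\,\mathbf 1_{(-m,m]}(n)$ converge to $f$ pointwise and boundedly as $m\to\infty$.

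Note that $N$ may have atoms, since the open intervals $(a,b)$ decrease to the empty set.

Condition (2) is easy to check in both of the original settings:

(i) a single predictor whose noise is scaled down;

(ii) many predictors whose noise terms cancel in the average.

The next two statements keep their original numbers. Both were originally proved for $f\in C_b^1(\mathbb R)$, a special case of our assumption $f(N)\in L^2$. Recall that a continuous invertible function on $\mathbb R$ is strictly monotone.

**Proposition 4.** *Let $X^s:=g(N)+sR$, where $R,N,Q$ are jointly independent, $g$ is continuous and invertible, and $f(N)\in L^2$. Then*

$$Y-E[Y\mid X^s]\xrightarrow{L^2}Q-E[Q]\qquad\text{as }s\to0.$$

**Proof.** For any sequence $s_k\to0$, apply Lemma 3 with $Z_k=X^{s_k}$ and $G_k=g$. Since $g(a)\ne g(b)$, we have $p_k=P\big(|s_kR|\ge\frac12|g(b)-g(a)|\big)\to0$. ∎

This proposition can also be deduced from the general semicontinuity theorem for mean square errors of Domanovitz & Khina (2025, Theorem III.1). We now come to the main theorem.

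**Proposition 5.** *Let $\mathbf X_d:=(X_1,\dots,X_d)$ with $X_i:=g_i(N)+R_i$, where $N$, $Q$ and all $R_i$ are jointly independent, and let $f(N)\in L^2$. Assume that the variances $\sigma_i^2:=\operatorname{Var}[R_i]$ satisfy $\sum_i\sigma_i^2/i^2<\infty$. Assume also that the $g_i$ are continuous, and that the averages $\tilde g_d:=\frac1d\sum_{i\le d}g_i$ are invertible with uniformly equicontinuous inverses. Then*

$$\hat Q_d:=Y-E[Y\mid\mathbf X_d]\xrightarrow{L^2}Q-E[Q]\qquad\text{as }d\to\infty.$$

**Proof.** Apply Lemma 3 with $Z_d=\frac1d\sum_{i\le d}(X_i-E[R_i])$ and $G_d=\tilde g_d$. Given $a<b$, equicontinuity with tolerance $b-a$ gives a $\delta>0$ such that $|\tilde g_d(b)-\tilde g_d(a)|\ge2\delta$ for all $d$. The difference $Z_d-\tilde g_d(N)$ is the average of the centered $R_i$, so Chebyshev's inequality yields, for $m\le d$,

$$\delta^2p_d\le\frac1{d^2}\sum_{i\le d}\sigma_i^2\le\frac1{d^2}\sum_{i\le m}\sigma_i^2+\sum_{i>m}\frac{\sigma_i^2}{i^2}.$$

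Letting $d\to\infty$ and then $m\to\infty$ gives (2). ∎

This completes the proofs of the original results. The rest of the note describes by-products and can be skipped.

### 2.3. Dependent Noise

The proof of Proposition 5 uses only part of its assumptions. Besides $f(N)\in L^2$ and the independence of $\mathbf X_d$ from $Q$, two conditions suffice:

(i) the variance of $\frac1d\sum_{i\le d}R_i$ tends to zero;

(ii) each $\tilde g_d$ is monotone, and $\liminf_d|\tilde g_d(b)-\tilde g_d(a)|>0$ for all $a<b$.

In particular, the $R_i$ may depend on each other and on $N$, and none of the functions needs to be continuous. These conditions parallel the essential independence and asymptotic discrimination assumptions of Stout (1990).

## 3. Application to Sigmoid Predictors

The synthetic experiments of Schölkopf et al. (2015) use sigmoid functions $g_i$. Bounded $g_i$ never satisfy the hypotheses of Proposition 5, because $\tilde g_d^{-1}$ would map a bounded interval onto $\mathbb R$, which no uniformly continuous function does. Lemma 3 has no such restriction. It also lets the statistic depend on $a$ and $b$, and this leads to a sharp condition. The series below is the one in Kakutani's (1948) criterion for the singularity of shifted Gaussian product measures.

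**Proposition 6.** *Let $X_i=g_i(N)+R_i$, where $N$, $Q$ and all $R_i$ are jointly independent, $0<\sigma_i^2<\infty$, and each $g_i$ is monotone, in either direction. If*

$$D_d:=\sum_{i\le d}\frac{(g_i(b)-g_i(a))^2}{\sigma_i^2}\to\infty\qquad\text{for all }a<b, \tag{4}$$

*then $\hat Q_d\to Q-E[Q]$ in $L^2$, for every law of $N$ and every $f$ with $f(N)\in L^2$. For Gaussian $R_i$, this conclusion in turn implies (4).*

**Proof.** Given $a<b$, put $w_i=(g_i(b)-g_i(a))/\sigma_i^2$ and

$$Z_d=\sum_{i\le d}w_i(X_i-E[R_i]),\qquad G_d=\sum_{i\le d}w_ig_i .$$

Each $w_ig_i$ is nondecreasing. Both $G_d(b)-G_d(a)$ and the variance of the centered variable $Z_d-G_d(N)$ equal $D_d$. Chebyshev's inequality gives $p_d\le4/D_d\to0$, so Lemma 3 applies.

Conversely, let the $R_i$ be Gaussian, and suppose that $D_d\le D<\infty$ for some $a<b$ and all $d$. Take $N$ uniform on $\{a,b\}$ and $f=\mathbf 1_{(a,\infty)}$. The log-likelihood ratio of $b$ against $a$ is $L_d=Z_d-\frac12(G_d(a)+G_d(b))$. Given $N=a$, it is normal with mean $-D_d/2$ and variance $D_d$. The event $\{N=a,\ L_d\ge0\}$ therefore has probability at least $\frac12\Phi(-\sqrt D/2)$, where $\Phi$ is the standard normal distribution function. On this event $f(N)=0$, whereas $E[f(N)\mid\mathbf X_d]\ge\frac12$. By (1), the mean squared error is at least $\frac18\Phi(-\sqrt D/2)>0$ for all $d$. ∎

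For example, let the pairs $(g_i,\sigma_i)$ be drawn i.i.d. and then held fixed, with each $g_i$ a strictly monotone sigmoid. For rational $a<b$, the terms in (4) are i.i.d. and positive, so their sum diverges almost surely. Enlarging the interval $[a,b]$ can only increase the terms. Hence (4) holds for almost every draw, and the signal is recovered.

## 4. Conclusion

Both limit theorems for half-sibling regression follow from inequality (3), which bounds the error of one threshold test. The strong law, the inversion of noisy averages and the continuous mapping theorem are no longer needed, and neither is smoothness or boundedness of $f$.

Like the original limit theorems, these results concern a scalar confounder and the exact conditional expectation. The additional error from fitting the regression to a finite sample is not addressed here.
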